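# The Degree at Which Convex Polynomial Cuts Can Replace a Semidefinite Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what degree convex polynomial inequalities need in order to replace the semidefinite constraint in a relaxation of a 0–1 program with $n$ variables. The relaxation has polynomially many inequalities and any number of auxiliary variables, and it does not depend on the objective. For $1\le\delta\le n/2$, the least degree that keeps the eigenvalues of the moment matrix at least $-\delta$ is $\sqrt{n/\delta}$, up to logarithmic factors. If convexity is certified by the Hessian condition of Stubbs and Mehrotra, the answer becomes $n/\delta$. For bilinear programs, the best integrality gaps at degree $d$ in these two cases are $1+\sqrt n/d$ and $1+\sqrt{n/d}$, again up to logarithmic factors. The upper bounds under the Hessian condition use exponentially many auxiliary variables.

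**AMS Subject Classification:** 90C09, 90C22, 90C25

**Key words:** 0–1 programming, Convex polynomial cuts, Semidefinite programming, Extended formulations

## 1. Introduction

After an affine change of variables, a 0–1 quadratic program takes the form

$$\left.\begin{array}{ll}\text{maximize}&\sum_i c_ix_i+\sum_{i<j}c_{ij}x_ix_j\\ \text{subject to}&x_j\in\{-1,1\},\quad j=1,\dots,n.\end{array}\right\}\tag{1}$$

Its semidefinite relaxation replaces $xx^T$ by a matrix $V$ with unit diagonal and requires

$$\begin{pmatrix}1&x^T\\x&V\end{pmatrix}\succeq0.\tag{2}$$

This constraint underlies the work of Lovász and Schrijver [14], Goemans and Williamson [9], and Alon and Naor [1].

Stubbs and Mehrotra [18] showed how to generate convex polynomial cuts for 0–1 programs. One of their motives was that (2) produces curved regions, which nonlinear inequalities might describe better than linear ones. This suggests a question: *how large must the degree be before a small number of convex polynomial cuts can do the work of (2)?*

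The known negative results concern linear and conic descriptions. Ben-Tal and Nemirovski [4] showed that convex quadratic inequalities have compact linear approximations. Braun et al. [6] showed that some semidefinite programs do not. Fawzi [8] proved that a constant-factor approximation of the semidefinite cone needs $\exp(\Omega(\sqrt n))$ linear inequalities, even with auxiliary variables. He also proved that approximating its Gaussian width needs $\exp(\Omega(n^{1/3}))$.

Song and Parrilo [17] extended Fawzi's bounds to small semidefinite blocks. Their results do not cover convex quartics: even when a quartic is sos-convex, its usual semidefinite representation has blocks larger than (2). Barvinok [3] and Li [13] study higher degrees, but for the approximation of a norm by one homogeneous polynomial without auxiliary variables.

We answer the question up to logarithmic factors. One convex inequality of degree $O(\sqrt n\log n)$ enforces (2) to within a constant eigenvalue error. At degree $n^{1/2-\varepsilon}$, the same task takes $\exp(\Omega(n^{\varepsilon}))$ inequalities. For cuts whose convexity is certified as in [18, Proposition 4.1], the threshold moves from $\sqrt n$ to $n$. We obtain the corresponding thresholds for every fixed level of Lasserre's hierarchy [12], and the trade-off between degree and integrality gap for bilinear programs. At degree one, our lower bounds give Fawzi's two exponents.

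The lower bounds do not restrict the coefficients, the number of variables, or the way the cuts are derived. As usual for extended formulations, the relaxation is chosen before the objective. Otherwise a single linear cut would give the optimal value.

Section 2 defines the relaxations and constructs the single inequality. Section 3 contains the main tool, which shows that every relaxation contains a large Gaussian perturbation of a central point. Section 4 deduces the lower bound on the degree, and Section 5 shows that it is nearly attained under the Hessian condition. Section 6 treats bilinear programs.

### 1.1. NOTATION

Throughout, $n=2m$ is even, and $x=(x',x'')$ with $x',x''\in\{-1,1\}^m$. For a set $\alpha$ of indices, $x^\alpha=\prod_{j\in\alpha}x_j$. For a scalar or vector function $z$ on a cube, $\hat z(\alpha)=\mathbb E[\xi^\alpha z(\xi)]$, where $\xi$ is uniform on the cube. We write $A\bullet W=\sum_{ij}A_{ij}W_{ij}$ and $t_+=\max\{t,0\}$. The Laplacian is $\Delta$, and $T_r$ is the Chebyshev polynomial of degree $r$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

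## 2. Relaxations by convex polynomial inequalities

### 2.1. BACKGROUND

Assign to every $x\in\{-1,1\}^n$ a point $y(x)$ in a real space of any finite dimension, and let $\mathcal F$ be the affine hull of these points. Let $g_1,\dots,g_N$ be polynomials of degree at most $d$, where $N,d\ge1$. We call

$$K=\{y\in\mathcal F\mid g_i(y)\ge0,\ i=1,\dots,N\}$$

a *relaxation of size $N$ and degree $d$* if $K$ is convex, $K$ contains every $y(x)$, and every $g_i$ is concave on $K$. Thus valid linear equations are free, while bounds on variables count toward $N$. Concavity outside $K$ is not required.

A relaxation has a *product certificate* if, for each $i$, we can write

$$-\nabla^2g_i(y)=\sum_jp_j(y)H_j,\qquad H_j\succeq0,\tag{3}$$

where each $p_j$ is a product of at most $d-2$ affine functions that are nonnegative on $K$. The sum is empty when $g_i$ is affine. The cuts of [18, Proposition 4.1] satisfy (3), with the $p_j$ being monomials in nonnegative variables.

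Appending the monomials $x^\alpha$ as coordinates of $y(x)$ affects neither $N$, $d$, nor (3). We therefore assume that for each $\alpha$ there is an affine function $X_\alpha$ on $\mathcal F$ with $X_\alpha(y(x))=x^\alpha$. For a family $\mathcal A$ of sets, define the moment matrix

$$M_{\mathcal A}(y)=\big(X_{\alpha\triangle\beta}(y)\big)_{\alpha,\beta\in\mathcal A}.$$

It has unit diagonal and is positive semidefinite at every $y(x)$. We write $M_k$ when $\mathcal A$ consists of all sets of size at most $k$. Then $M_1\succeq0$ is (2), and $M_k\succeq0$ is level $k$ of Lasserre's hierarchy. The *error* of $K$ is

$$\delta_k(K)=\inf\{\delta\ge0\mid M_k(y)\succeq-\delta I\text{ for all }y\in K\}.$$

Error $\delta$ corresponds to enlarging the semidefinite region by the factor $1+\delta$ about $I$, which is the measure used in [17].

We use three standard facts.

* **Markov's inequality** [5]. If a polynomial $P$ of degree at most $d$ has oscillation $\omega$ on an interval of length $\ell$, then $|P'|\le d^2\omega/\ell$ on that interval.
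* **Hypercontractivity** [16]. For a real function $f$ on a cube and $0<\eta\le1$, we have $\sum_\alpha\eta^{|\alpha|}\hat f(\alpha)^2\le\|f\|_{1+\eta}^2$.
* **A Gaussian estimate.** If $G$ is a standard Gaussian vector, $B\succeq0$, and $\mathcal E$ is an event of probability at least $\frac12+\gamma$, then
$$\mathbb E\big[G^TBG\,\mathbf 1_{\mathcal E}\big]\ge\tfrac49\gamma\operatorname{tr}B.\tag{4}$$
To see this, diagonalize $B$. A standard normal variable exceeds $2/3$ in absolute value with probability greater than $1/2$.

### 2.2. MOTIVATION FOR CUTS OF HIGH DEGREE: AN EXAMPLE

Traces of matrix powers are a familiar smooth substitute for extreme eigenvalues [15]. We combine this idea with the classical square-root saving given by Chebyshev polynomials.

**PROPOSITION 2.1.** *Let $S\ge2$ and $1/S\le\delta\le S/2$. There is a convex polynomial $f$ on the symmetric $S\times S$ matrices, of degree at most $13\sqrt{S/\delta}\,\ln S$, such that*

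1. *$f(M)\le0$ whenever $M\succeq0$ and $\operatorname{tr}M=S$;*
2. *$f(M)\le0$ implies $M\succeq-\delta I$.*

*Proof.* Let $r=\lceil4\sqrt{S/\delta}\,\ln S\rceil$, and put

$$\psi(t)=\int_0^t(t-s)T_r(s)^2\,ds,\qquad f(M)=\operatorname{tr}\psi(I-2M/S)-S/2.$$

The polynomial $\psi$ is even, convex and nonnegative. Hence $f$ is convex [7], and its degree $2r+2$ satisfies the stated bound. Since $\psi\le1/2$ on $[-1,1]$, the first claim holds.

Let $\eta=2\delta/S\in[2/S^2,1]$. If $f(M)\le0$ and $M$ has an eigenvalue below $-\delta$, then $\psi(1+\eta)\le S/2$. However, for $s\ge1+\eta/2$ we have

$$T_r(s)\ge\tfrac12(1+\sqrt\eta)^r\ge\tfrac12\,2^{r\sqrt\eta}.$$

Integrating over $[1+\eta/2,1+\eta]$ gives

$$\psi(1+\eta)\ge\frac{\eta^2}{32}\,4^{r\sqrt\eta}>\frac{S^7}{8S^4}\ge\frac S2,$$

a contradiction. □

For example, fix $0<\delta\le1$ and take $n\ge2/\delta$. The cut $f(V)\le0$ makes $(V+\delta I)/(1+\delta)$ positive semidefinite with unit diagonal. One cut of degree $O(\sqrt{n/\delta}\,\log n)$ therefore gives the Goemans–Williamson bound to within a factor $1+\delta$, for all nonnegatively weighted graphs at once.

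## 3. Gaussian points that satisfy all cuts

For a relaxation of size $N$ and degree $d$, put $\lambda=3d$ if it has a product certificate, and $\lambda=4d^2$ otherwise. Define

$$L=\ln(8Nd^2),\qquad\theta_k=\frac1{70\sqrt{\lambda L^{k+1}}}.\tag{5}$$

Note that $L>2$ and $\lambda\le4d^2$.

For a constraint $g=g_i$ and a point $w\in K$, let

$$q_w(y)=g(w)+\nabla g(w)\cdot(y-w)$$

be the tangent at $w$. Concavity gives $q_w\ge g\ge0$ on $K$. The first lemma bounds the curvature of $g$ by the slack in this tangent cut.

**LEMMA 3.1.** *For all $w,y\in K$,*

$$-(y-w)^T\nabla^2g(w)(y-w)\le\lambda\,q_w(y),\tag{6}$$

$$q_w(y)\le\lambda\max_{[w,y]}g.\tag{7}$$

*Proof.* The polynomial $\varphi(s)=g(w+s(y-w))$ is concave and nonnegative on $[0,1]$. Put $q=q_w(y)=\varphi(0)+\varphi'(0)$. By concavity,

$$0\le\varphi(1)\le\varphi(\tfrac12)+\tfrac12\varphi'(\tfrac12)\le\varphi(0)+\tfrac12\varphi'(0)+\tfrac12\varphi'(\tfrac12).$$

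Thus the monotone function $\varphi'$ has oscillation at most $2q$ on $[0,\frac12]$. Markov's inequality for $\varphi'$ gives $-\varphi''(0)\le4d^2q$. Markov's inequality for $\varphi$ gives $q\le(1+d^2)\max\varphi$. This proves the general case.

Now assume (3). The case $d=1$ is immediate, so let $d\ge2$. Along the segment, each affine factor in (3) is a nonnegative combination of $s$ and $1-s$, and so is the constant $1$. Hence $-\varphi''$ is a nonnegative combination of the polynomials $s^j(1-s)^{d-2-j}$. In particular, $-\varphi''(s)\ge-(1-s)^{d-2}\varphi''(0)$. Therefore

$$0\le\varphi(1)=q+\int_0^1(1-s)\varphi''(s)\,ds\le q+\varphi''(0)/d,$$

which proves (6).

For (7), write $\varphi(s)=\sum_jb_j\binom djs^j(1-s)^{d-j}$. The form of $\varphi''$ shows that the sequence $(b_j)$ is concave. Its end terms $\varphi(0)$ and $\varphi(1)$ are nonnegative, so all its terms are. Consequently $q=b_0+d(b_1-b_0)\le db_1$, while $\varphi(1/d)\ge b_1(1-1/d)^{d-1}\ge b_1/3$. □

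For linear constraints, the next theorem follows from hypercontractivity and a union bound, as in [8], which draws on [11]. For nonlinear constraints the tangent varies with the random point, so we follow a barrier function as the variance grows. Barriers made of inverse powers of slacks are also used in discrepancy theory [2].

**THEOREM 3.2.** *Let $z:\{-1,1\}^\ell\to K$ be any map, and let $\mathcal A$ be a family of $k$-subsets of $\{1,\dots,\ell\}$, where $k\ge1$. There is a point $z_0$ in the convex hull of the values of $z$ with the following property. For a standard Gaussian vector $G\in\mathbb R^{\mathcal A}$, both points*

$$z_0\pm\theta_k\sum_{\alpha\in\mathcal A}G_\alpha\hat z(\alpha)$$

*lie in $K$ with probability at least $3/4$.*

*Proof.* **The center.** Let $Z$ be the convex hull of the values of $z$. All points constructed below lie in its affine hull. A constraint that vanishes on $Z$ vanishes on that affine hull, so we discard it. If no constraint remains, there is nothing to prove.

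Choose a maximizer over $Z$ of each remaining constraint. Let $z_1$ be the average of these maximizers, and put $z_0=\frac12(\mathbb Ez+z_1)$. By concavity, $g_i(z_0)\ge\max_Zg_i/(2N)>0$. After scaling the constraints,

$$g_i(z_0)=1,\qquad0\le g_i\le2N\ \text{ on }Z.$$

Consider the at most $2N$ polynomials

$$h(a)=g_i\Big(z_0\pm\sum_\alpha a_\alpha\hat z(\alpha)\Big),\qquad a\in\mathbb R^{\mathcal A}.$$

Let $O$ be the open set on which all of them are positive. It suffices to show that $\theta_kG\in O$ with probability at least $3/4$.

**Estimates for one constraint.** Fix $a\in O$ and one of the polynomials $h$. Write $h(a)=g(w)$, where $w$ is the point displayed above. Both $w$ and $w^-=2z_0-w$ lie in $K$. Put

$$Q=q_w(z_0)=h(a)-a\cdot\nabla h(a).$$

We claim that

$$Q\ge1,\qquad-\Delta h\le2\lambda Q,\qquad|\nabla h|^2\le60\lambda L^kQ.\tag{8}$$

The first inequality holds because $q_w(z_0)\ge g(z_0)$.

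Every point of $[w,z_0]$ has its reflection about $z_0$ in $K$. Concavity and nonnegativity thus give $g\le2$ on this segment, and (7) gives $Q\le2\lambda$. Similarly, for $y\in Z$ and $s\in[0,1]$, the points $(1-s)w+sy$ and $(1-s)w^-+sy$ lie in $K$ and have their midpoint in $Z$. Hence $g\le4N$ on $[w,y]$.

It follows that the function $f(\xi)=q_w(z(\xi))$ satisfies

$$0\le f\le4N\lambda\le2Qe^L,\qquad\mathbb Ef=2Q-q_w(z_1)\le2Q.$$

These bounds imply $\|f\|_{1+1/L}\le2eQ$. For $\alpha\in\mathcal A$ we have $\hat f(\alpha)=\nabla g(w)\cdot\hat z(\alpha)$. Hypercontractivity now gives

$$|\nabla h|^2=\sum_{\alpha\in\mathcal A}\hat f(\alpha)^2\le4e^2L^kQ^2\le60\lambda L^kQ.$$

The matrix $H=-\nabla^2g(w)$ is positive semidefinite on directions parallel to the affine hull of $K$. This holds in the relative interior of $K$ by concavity, and on all of $K$ by continuity. Bessel's inequality for this quadratic form, followed by (6), yields

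$$-\Delta h=\sum_{\alpha\in\mathcal A}\hat z(\alpha)^TH\hat z(\alpha)\le\mathbb E\big[(z-w)^TH(z-w)\big]\le\lambda\,\mathbb Ef\le2\lambda Q.$$

This proves (8).

**The barrier.** Put $p=4L$ and $\kappa=1100\lambda L^{k+1}$. On $O$ define $\Psi=\sum_h(4h)^{-p}$, and let $\Omega=\{a\in O\mid\Psi(a)<1\}$. Every $h$ exceeds $1/4$ on $\Omega$. By (8), on $\Omega$ we have

$$a\cdot\nabla\Psi=p\sum_h(4h)^{-p}\Big(\frac Qh-1\Big),$$

$$\Delta\Psi=p\sum_h(4h)^{-p}\Big(\frac{-\Delta h}h+(p+1)\frac{|\nabla h|^2}{h^2}\Big)\le\kappa p\sum_h(4h)^{-p}\frac Qh.$$

Here $Q$ depends on $h$, and we used $2\lambda+240(p+1)\lambda L^k\le\kappa$.

Write $Q/h=2(Q/h-1)+(2-Q/h)$. If $h\le1/2$, the last term is nonpositive. If $h>1/2$, then $(4h)^{-p}(2-Q/h)\le2^{1-p}$. Also $N\le e^L/8$ and $L>2$, so $4Np2^{-p}\le1/8$. Therefore

$$\Delta\Psi\le2\kappa\,a\cdot\nabla\Psi+\kappa/8\quad\text{on }\Omega.\tag{9}$$

**Increasing the variance.** Let $\Phi=(1-\Psi)^3$ on $\Omega$, and let $\Phi=0$ elsewhere. This function equals $(1-\Psi)_+^3$ on $O$ and vanishes near every point outside $O$. Hence it is twice continuously differentiable. Its first and second derivatives have polynomial growth, because $h>1/4$ on $\Omega$. From (9),

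$$\Delta\Phi\ge2\kappa\,a\cdot\nabla\Phi-3\kappa/8\quad\text{on }\mathbb R^{\mathcal A}.$$

Put $J(\sigma)=\mathbb E\,\Phi(\sqrt\sigma G)$. Differentiation and Gaussian integration by parts give, with $a=\sqrt\sigma G$,

$$\mathbb E[a\cdot\nabla\Phi(a)]=2\sigma J'(\sigma),\qquad\mathbb E[\Delta\Phi(a)]=2J'(\sigma).$$

Thus $(2-4\kappa\sigma)J'(\sigma)\ge-3\kappa/8$. In particular, $J'(\sigma)\ge-3\kappa/8$ for $0<\sigma\le1/(4\kappa)$.

Finally, $\Psi(0)\le2N4^{-p}<0.01$ and $\theta_k^2\le1/(4\kappa)$. Hence

$$\Pr(\theta_kG\in O)\ge J(\theta_k^2)\ge0.99^3-3/32>3/4.\qquad\square$$

## 4. Convex polynomial cuts for the semidefinite constraint

Theorem 3.2 allows arbitrary points of $K$ as input, so it can be applied to its own output. Doing so produces a perturbation along a product of two Gaussian vectors, which is what a large negative eigenvalue requires.

**THEOREM 4.1.** *Let $1\le k\le m$. Every relaxation $K$ satisfies*

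$$1+\delta_k(K)\ge\frac{c\binom mk}{\lambda L^{k+1}},$$

*where $\lambda$ and $L$ are as in Section 3.*

*Proof.* Assume that $\delta=\delta_k(K)$ is finite. Put $s=\binom mk$ and $\theta=\theta_k$. Consider the principal submatrix of $M_k(y)+\delta I$ indexed by the $k$-subsets of the first half of the variables and the $k$-subsets of the second half. It has the form

$$\begin{pmatrix}P'(y)&W(y)\\W(y)^T&P''(y)\end{pmatrix}\succeq0\qquad(y\in K).\tag{10}$$

Both diagonal blocks have trace $(1+\delta)s$. Let $\chi(\xi)\in\{-1,1\}^s$ be the vector of multilinear monomials of degree $k$ in $\xi\in\{-1,1\}^m$. Then $W(y(x',x''))=\chi(x')\chi(x'')^T$. In particular, the point $\bar y=\mathbb Ey(x)$ has $W(\bar y)=0$.

**First application.** For each $x''$, apply Theorem 3.2 to the map $x'\mapsto y(x',x'')$ and all $k$-subsets. Use the same Gaussian vector $u$ for every $x''$. Call the center $z_0(x'')$ and the two perturbed points $z^\pm(x'')$. The center is a convex combination of points $y(x',x'')$ with $x''$ fixed. Hence there is a vector $\mu(x'')$, independent of $u$, such that

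$$W(z^\pm(x''))=\big(\mu(x'')\pm\theta u\big)\chi(x'')^T.$$

Call $x''$ *good for $u$* if the following conditions hold:

1. both points $z^\pm(x'')$ lie in $K$;
2. $u^T\big(P'(z_0(x''))+P'(\bar y)\big)u\le16(1+\delta)s$;
3. $u\cdot\mu(x'')\ge0$.

The quadratic form in condition 2 is nonnegative and has mean $2(1+\delta)s$. So, for fixed $x''$, conditions 1 and 2 hold together with probability at least $3/4-1/8=5/8$. They are invariant under $u\mapsto-u$, and at least one of $\pm u$ satisfies condition 3. By (4),

$$\mathbb E_u\big[|u|^2\,\mathbf 1_{x''\text{ good}}\big]\ge s/36.$$

After averaging over $x''$, we can fix a vector $u$ with $|u|^2\Pr_{x''}(x''\text{ good})\ge s/36$.

Define $z(x'')=z^+(x'')$ if $x''$ is good, and $z(x'')=\bar y$ otherwise. All these points lie in $K$, and

$$u^TP'(z(x''))u\le32(1+\delta)s.\tag{11}$$

For good $x''$, this follows from condition 2 and $P'(z^+)\preceq P'(z^+)+P'(z^-)=2P'(z_0)$. For $\bar y$, it follows from condition 2 at any good $x''$.

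Moreover, $u^TW(z(x''))=\rho(x'')\chi(x'')^T$, where $\rho\ge\theta|u|^2$ at good points and $\rho=0$ elsewhere. The matrix $B=\mathbb E[\rho\,\chi\chi^T]$ therefore satisfies

$$B\succeq0,\qquad\operatorname{tr}B\ge\theta s^2/36.\tag{12}$$

**Second application.** Apply Theorem 3.2 to the map $x''\mapsto z(x'')$ and all $k$-subsets, with a new Gaussian vector $v$. Call the center $y_0$ and the perturbed points $y^\pm$. By the definition of $B$,

$$u^T\big(W(y^+)-W(y^-)\big)v=2\theta\,v^TBv.$$

With probability at least $3/4$, both $y^\pm$ lie in $K$. On this event, test (10) at $y^+$ with the vector $(u,-v)$ and at $y^-$ with the vector $(u,v)$. Adding the two inequalities gives

$$2\theta\,v^TBv\le u^TP'(y_0)u+v^TP''(y_0)v.$$

The right side is nonnegative for every $v$. Since $y_0$ is a convex combination of the points $z(x'')$, (11) bounds its mean by $33(1+\delta)s$. Using (4) and (12), we obtain

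$$\frac{2\theta}9\cdot\frac{\theta s^2}{36}\le33(1+\delta)s.$$

Thus $1+\delta\ge\theta^2s/5346$, and the theorem follows from (5). □

For $k=1$, bounded error and $d\le n^{1/2-\varepsilon}$, the theorem gives $L=\Omega(n^\varepsilon)$. Hence $N\ge\exp(\Omega(n^\varepsilon))$. For polynomial size it gives the following.

**COROLLARY 4.2.** *Fix $k\ge1$ and $b\ge1$. Let $n$ be large, let $S$ be the order of $M_k$, and let $1\le\delta\le S/2$. The least degree $d^*$ of a relaxation with $N\le n^b$ and $\delta_k(K)\le\delta$ satisfies*

$$\frac{c\sqrt{S/\delta}}{(\log n)^{(k+1)/2}}\le d^*\le13\sqrt{S/\delta}\,\ln S,$$

*where $c$ depends only on $k$ and $b$. One inequality attains the upper bound.*

*Proof.* The upper bound is Proposition 2.1 applied to $M_k$. It implies that $L=O(\log n)$ at degree $d^*$. Since $S=O(\binom mk)$ for fixed $k$, Theorem 4.1 gives the lower bound. □

## 5. Convex polynomial cuts with a product certificate

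Under (3) we have $\lambda=3d$, so Theorem 4.1 requires a degree of about $S/\delta$. We now show that this is the correct order.

The construction writes a square as a sum of nearly nonnegative pieces. The pieces at scale $r$ come from a family of size $\exp(O(r\log S))$, but their range is only about $1/r$. These two effects cancel when the bounds on a whole family are merged into one inequality.

**LEMMA 5.1.** *Let $R\ge2$ be a power of two, and let $\tau=200\ln(16R)$. There are functions*

$$D_r:\{-1,1\}^r\to[-1/R,\ 2\tau/r],\qquad r=2,4,8,\dots,R,$$

*such that, for independent signs $\sigma_1,\sigma_2,\dots$ with any common mean $t$,*

$$\sum_r\mathbb E\,D_r(\sigma_1,\dots,\sigma_r)=(1-1/R)t^2+1/R.\tag{13}$$

*Proof.* Write $\bar\sigma$ for the average of the entries of $\sigma$. For $\sigma\in\{-1,1\}^r$ put $f_r(\sigma)=(\bar\sigma^2-\tau/r)_+$, so that $f_1=0$. For $\sigma\in\{-1,1\}^{2r}$, let $\zeta$ be a uniformly random subvector of length $r$, and define

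$$D_{2r}(\sigma)=f_{2r}(\sigma)-\mathbb E_\zeta f_r(\zeta).$$

By Jensen's inequality, $\mathbb E_\zeta f_r(\zeta)\ge(\bar\sigma^2-\tau/r)_+$. Hence $D_{2r}\le\tau/(2r)$.

Hoeffding's inequality for sampling without replacement [10] gives $\Pr(|\bar\zeta-\bar\sigma|\ge\gamma)\le2e^{-r\gamma^2/2}$. For $\gamma=0.1\sqrt{\tau/r}$, this bound equals $1/(8R)$.

If $|\bar\sigma|\le0.9\sqrt{\tau/r}$, then $f_r(\zeta)=0$ outside the exceptional event. Since $f_r\le1$, we get $D_{2r}(\sigma)\ge-1/R$.

Otherwise $\bar\zeta^2\ge0.64\tau/r$ with probability at least $7/8$. Since $\operatorname{Var}\bar\zeta\le1/r$,

$$\mathbb Ef_r(\zeta)=\mathbb E\bar\zeta^2-\mathbb E\min\{\bar\zeta^2,\tau/r\}\le\bar\sigma^2+\frac1r-\frac{0.56\tau}r\le\bar\sigma^2-\frac\tau{2r}.$$

In this case $D_{2r}(\sigma)\ge0$.

Finally, add $\min\{\bar\sigma^2,\tau/R\}$ to $D_R$. The stated ranges hold. The sum in (13) now telescopes to the mean square of the average of $R$ signs, which is the right side of (13). □

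**THEOREM 5.2.** *Let $\mathcal A$ be a family of $S\ge2$ sets, and let $1\le\delta\le S/2$. There is a relaxation with a product certificate, of size $O(\log S)$ and degree $O((S/\delta)\log^3S)$, on which $M_{\mathcal A}\succeq-\delta I$. It may use exponentially many auxiliary variables.*

*Proof.* Take $R$ and $\tau$ as in Lemma 5.1, with $R$ to be chosen. Call the $2S$ functions $\pm x^\alpha$, $\alpha\in\mathcal A$, *signed monomials*. For each $r=2,4,8,\dots,R$ and each $r$-tuple $a$ of signed monomials, introduce a variable $\eta_a$. Its value at $y(x)$ is

$$\frac r{3\tau}\Big(D_r\big(a_1(x),\dots,a_r(x)\big)+\frac1R\Big)\in[0,1].$$

Let $d$ be the least even integer with $d\ge4R\ln(4S)$. For each $r$, impose the inequality

$$\sum_a\big[(3-\eta_a)^d+(2+\eta_a)^d\big]\le2(2S)^r3^d,\tag{14}$$

where the sum is over all $r$-tuples. These $\log_2R$ inequalities are convex, and they hold at every $y(x)$.

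By (14), each base $3-\eta_a$ or $2+\eta_a$ is at most $3e^{r/(4R)}\le3+r/R$. Hence on $K$,

$$-r/R\le\eta_a\le1+r/R.\tag{15}$$

Both bases are therefore nonnegative on $K$, and differentiating (14) twice gives a product certificate. If the bases are taken as coordinates, this certificate has the monomial form of [18, Proposition 4.1].

Let $u\in\mathbb R^{\mathcal A}$ be a unit vector. Draw signed monomials independently, choosing $\operatorname{sign}(u_\alpha)x^\alpha$ with probability $|u_\alpha|/\|u\|_1$. For fixed $x$, their values have mean $\sum_\alpha u_\alpha x^\alpha/\|u\|_1$. By (13), the affine equation

$$\Big(1-\frac1R\Big)\frac{u^TM_{\mathcal A}u}{\|u\|_1^2}+\frac1R=\sum_r\mathbb E_a\Big[\frac{3\tau}r\eta_a-\frac1R\Big]$$

holds at every $y(x)$, and hence on $\mathcal F$. On $K$, (15) shows that its right side is at least $-(3\tau+1)(\log_2R)/R$. Since $\|u\|_1^2\le S$,

$$u^TM_{\mathcal A}u\ge-\frac{8S\tau\log_2R}R.$$

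Let $R$ be the least power of two exceeding $C(S/\delta)\ln^2S$. For a sufficiently large absolute constant $C$, the right side is at least $-\delta$. □

**COROLLARY 5.3.** *In the setting of Corollary 4.2, the least degree of a relaxation with a product certificate lies between $c(S/\delta)/(\log n)^{k+1}$ and $C(S/\delta)\log^3n$. The constants depend only on $k$ and $b$.*

*Proof.* Use Theorem 5.2 for the upper bound. For the lower bound, repeat the proof of Corollary 4.2 with $\lambda=3d$. □

## 6. Convex polynomial cuts for bilinear programs

A large eigenvalue error is a geometric defect. We now show that the same degree thresholds govern the bounds that a relaxation gives on optimal values.

For a real $m\times m$ matrix $A$, consider the special case of (1) given by

$$\operatorname{opt}(A)=\max_{x',x''}\ (x')^TAx''.$$

Let $W_{ij}(y)=X_{\{i,m+j\}}(y)$, and define

$$\operatorname{val}_K(A)=\sup_{y\in K}A\bullet W(y),\qquad\operatorname{gap}(K)=\sup_{A\ne0}\frac{\operatorname{val}_K(A)}{\operatorname{opt}(A)}.$$

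Grothendieck's inequality (see [1]) gives $\sum A_{ij}\,u_i\cdot v_j\le2\operatorname{opt}(A)$ for every real rectangular matrix $A$ and all vectors $u_i,v_j$ of norm at most one. The semidefinite relaxation therefore has gap at most $2$.

**THEOREM 6.1.** *Every relaxation of size $N$ and degree $d$ satisfies*

$$\operatorname{gap}(K)\ge\frac{c\sqrt n}{d\,L^{3/2}}.$$

*If it has a product certificate, then $\operatorname{gap}(K)\ge c\sqrt{n/d}\,/L^{3/2}$.*

*Proof.* Apply Theorem 3.2 to the map $x\mapsto y(x)$ and the pairs $\{i,m+j\}$, and regard $G$ as an $m\times m$ matrix. With probability at least $3/4$, both matrices $W(z_0)\pm\theta_2G$ are attained on $K$. On this event,

$$2\theta_2\,G\bullet G\le\operatorname{val}_K(G)+\operatorname{val}_K(-G)\le2\operatorname{gap}(K)\operatorname{opt}(G).$$

The quantity $\operatorname{opt}(G)$ is nonnegative, and it is a maximum of $4^m$ centered normal variables of variance $m^2$. Hence $\mathbb E\operatorname{opt}(G)\le m\sqrt{2\ln4^m}\le2m^{3/2}$. Taking expectations and using (4) gives $\operatorname{gap}(K)\ge\theta_2\sqrt m/18$. Both claims follow from (5). □

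**THEOREM 6.2.** *For every $d\ge1$ there is a relaxation of size $O(n^2)$ and degree $d$ with*

$$\operatorname{gap}(K)\le C\Big(1+\frac{\sqrt n\,\ln(2d)}d\Big).$$

*Its inequalities involve only the variables $X_{\{i,j\}}$. There is also a relaxation of size $O(n^2)$ and degree $d$ with a product certificate, possibly using exponentially many variables, with*

$$\operatorname{gap}(K)\le C\Big(1+\sqrt{\frac{n\ln^3(2d)}d}\Big).$$

*Proof.* Let $1\le b\le m$. Partition the rows into $\ell=\lceil m/b\rceil$ blocks $J$ of size at most $b$, and let $A_J$ and $W_J$ be the corresponding row submatrices. We first show that

$$\sum_J\operatorname{opt}(A_J)\le\sqrt{2\ell}\,\operatorname{opt}(A).\tag{16}$$

Choose optimal row signs $x_i'$ within each block, and put $t_{Jj}=\sum_{i\in J}x_i'A_{ij}$. Then $\operatorname{opt}(A_J)=\sum_j|t_{Jj}|$. Multiply the signs in each block by an independent uniform sign $\sigma_J$, and choose the column signs optimally. Khintchine's inequality with constant $1/\sqrt2$ [19] gives

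$$\operatorname{opt}(A)\ge\sum_j\mathbb E\Big|\sum_J\sigma_Jt_{Jj}\Big|\ge\frac1{\sqrt2}\sum_j\Big(\sum_Jt_{Jj}^2\Big)^{1/2}\ge\frac1{\sqrt{2\ell}}\sum_{J,j}|t_{Jj}|.$$

This proves (16).

For each block $J$ and column $j$, let $M_{J,j}$ be the moment matrix indexed by the singletons in $J\cup\{m+j\}$. Enforce $M_{J,j}\succeq-I$ by Proposition 2.1 or by Theorem 5.2, in each case with $\delta=1$. Combine these relaxations by collecting all their variables and inequalities. This preserves product certificates. The size is $O(m\ell\log(2b))=O(n^2)$. The degree is $O(\sqrt b\log(2b))$ in the first case and $O(b\log^3(2b))$ in the second.

Fix $y\in K$ and a block $J$. Each matrix $(M_{J,j}+I)/2$ is positive semidefinite with unit diagonal, and its submatrix on $J$ does not depend on $j$. Represent that submatrix as the Gram matrix of unit vectors $u_i$, $i\in J$. For each $j$, take a Gram representation of the whole matrix and project its last vector onto the span of the others. After an isometry, this gives a vector $v_j$ with $|v_j|\le1$ and $u_i\cdot v_j=W_{ij}/2$.

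Grothendieck's inequality now gives $A_J\bullet W_J\le4\operatorname{opt}(A_J)$. By (16), $\operatorname{gap}(K)\le4\sqrt{2\ell}$.

Take $b=\min\{m,\lfloor cd^2/\ln^2(2d)\rfloor\}$ in the first case and $b=\min\{m,\lfloor cd/\ln^3(2d)\rfloor\}$ in the second. For small $c$ the degree is at most $d$, and the claimed gaps follow provided $b\ge1$.

If the formula gives $b=0$, then $d$ is bounded by an absolute constant. In that case use the $2m^2$ linear inequalities $|W_{ij}|\le1$. By (16) with single-row blocks, their gap is at most $\sqrt{2m}$. □

## 7. Conclusions

Stubbs and Mehrotra expected nonlinear cuts to describe semidefinite regions better than linear cuts. This is true, and the gain can be measured. For polynomial-size relaxations chosen independently of the objective, degree $d\le\sqrt n$ reduces the best eigenvalue error by a factor of about $d^2$. It reduces the best bilinear gap by a factor of about $d$. Certifying convexity through (3) squares the degree needed for the same accuracy. All these statements hold up to logarithmic factors.

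We have not determined those factors, nor the optimal degree for errors $\delta$ much smaller than one. We do not know whether Theorem 5.2 holds with polynomially many variables. Finally, Theorem 6.1 uses objectives with coefficients of both signs, so it does not settle the degree needed to reach the Goemans–Williamson ratio for max-cut.
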